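# Order Optimal Noise for the Barron Constant in Neural Network-based MMSE Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The neural network-based lower bound for the MMSE of Diaz, Kairouz, Liao and Sankar depends on the Barron constant of a conditional expectation, which they control by adding Gaussian noise. We determine how small any post-processing can make this constant, in the worst case over data in a ball of radius $r$ in $\mathbb R^d$. For fixed $d$ and large $r/\sigma$, every mechanism with mean distortion at most $\sigma$ at each input has a worst-case constant of order at least $r^{d/2}\sigma^{-1-d/2}$. For radial log-concave noise satisfying a regularity condition, we find the worst-case constant up to factors depending only on the noise shape and $d$. Noise with density proportional to $\exp(-(1+|z|^2)^{p/2})$, $p\ge1$, attains the lower bound if and only if $p<(d+2)/(d+1)$. Gaussian noise is therefore suboptimal in every dimension. For Gaussian noise on the line, we show that the worst-case constant is exactly $r/\sigma^2$ at every noise level.**

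## I. Introduction

A lower bound for the minimum mean-square error (MMSE) in estimating a sensitive attribute $S$ from a released variable $Y$ limits every adversary at once. Diaz, Kairouz, Liao and Sankar [1] obtain such a bound from the empirical loss of a two-layer neural network. Their correction term grows with the Barron constant $C_\eta$ [3] of $\eta(y)=\mathbb E[S|Y=y]$. Since the data distribution is unknown, they take $Y$ to be a bounded feature $T$ plus Gaussian noise of standard deviation $\sigma$. For scalar $T$ with separated classes, they prove that $C_\eta=O(\sigma^{-4}\log(1/\sigma))$ as $\sigma\to0$, and they leave the optimality of this estimate open.

The extended version [2] allows vector features and obtains order optimal estimates for scalar features under large noise. Welfert et al. [4] avoid the Barron constant by using simpler hypothesis classes. For diffusion models, Liu, Yang and Zhu [5] give Sobolev upper bounds for the score of an arbitrary distribution smoothed by a Gaussian. The noise is Gaussian in all of these works.

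Here we treat the post-processing as a design variable and ask how small it can make $C_\eta$ for the worst distribution with $|T|\le r$. To the best of our knowledge, this question has not been studied. We prove three results, the first two for fixed dimension $d$ and large $\rho=r/\sigma$.

1. No mechanism with mean distortion at most $\sigma$ at each input, additive or not, achieves an order below $\rho^{d/2}/\sigma$.
2. For additive noise $\sigma Z$, where $Z$ has a regular radial log-concave density $e^{-v(|z|)}$, the worst case is of order
$$\frac{\rho^{d/2}}{\sigma}\left(\int_1^\rho \frac{v'(a)^{d+1}}{a^2}\,\mathrm da\right)^{1/2}.$$
Such noise is thus order optimal exactly when the integral converges at infinity.
3. For Gaussian noise and $d=1$, the worst case equals $r/\sigma^2$ for all $r,\sigma>0$. This settles the question in [1], with the best constant and without a separation assumption.

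Our lower bounds hold for every extension of $\eta$ outside the observation window. They use partial colorings [6], [7] and Rudin–Shapiro signs [8]. The use of the Fourier decay of spheres against two-layer networks is in the spirit of Eldan and Shamir [9]. Our upper bounds pass from $L^2$ estimates to Fourier $L^1$ estimates by the Cauchy–Schwarz inequality, as in the classical arguments of Bernstein and Carlson and in [3].

Section II fixes the setting. Sections III, IV and V prove the three results in turn, and Section VI discusses their scope.

## II. Problem Setting and Preliminaries

### A. The Barron Constant

Let $B_r\subset\mathbb R^d$ be the closed Euclidean ball of radius $r$ about the origin. Let $\Gamma$ be the set of functions of the form
$$f(y)=f(0)+\int\frac{e^{\mathrm i\omega\cdot y}-1}{|\omega|}\,F(\mathrm d\omega),\tag{1}$$
where $F$ is a finite complex measure on $\mathbb R^d\setminus\{0\}$. We write $\|f\|_\Gamma$ for the infimum of the total variation of such $F$. Every $f\in\Gamma$ is continuously differentiable, with $|\nabla f|\le\|f\|_\Gamma$. With the unitary Fourier transform, $\|f\|_\Gamma\le(2\pi)^{-d/2}\int|\omega||\hat f(\omega)|\,\mathrm d\omega$ for continuous integrable $f$. For $d=1$, the right side is the constant used in [1].

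For a compactly supported signed measure $\Phi$, put $\tilde\Phi(\omega)=\int e^{\mathrm i\omega\cdot y}\Phi(\mathrm dy)$. By (1) and Fubini's theorem,
$$|\tilde\Phi(\omega)|\le M|\omega|\ \text{ for all }\omega\quad\Longrightarrow\quad\left|\int f\,\mathrm d\Phi\right|\le M\|f\|_\Gamma.\tag{2}$$

### B. Post-Processing and the MMSE

Let $S\in\{\pm1\}$ and $T\in B_r$, and write $s(t)=\mathbb E[S|T=t]$. A *mechanism* is a Markov kernel $W$ that produces $Y\in\mathbb R^d$ from $T$ alone. Its *distortion* is $\sup_{t\in B_r}\int|y-t|\,W(\mathrm dy|t)$. With $\eta(y)=\mathbb E[S|Y=y]$, we define
$$C_\eta:=\inf\{\|f\|_\Gamma: f(Y)=\eta(Y)\text{ a.s. on }\{Y\in B_{2r}\}\},\qquad \mathsf C(W):=\sup_{P_{S,T}}C_\eta .$$
If $Y$ has a positive density and $\eta$ is continuous, the constraint means that $f=\eta$ on all of $B_{2r}$. Dividing all lengths by $c$ multiplies $C_\eta$ by $c$.

Discarding the samples with $Y\notin B_{2r}$ does not change $\eta$ on $B_{2r}$. After this truncation the following result applies. Here $\mathrm{mmse}_{k,n}$ is the least empirical squared loss of a two-layer sigmoidal network with $k$ neurons on $n$ independent samples.

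**Proposition 1** ([2, Theorem 1]; see also [1, Theorem 1]). *If $Y\in B_{2r}$ and $\bar C=2rC_\eta<\infty$, then, with probability at least $1-\delta$,*
$$\mathrm{mmse}_{k,n}(S|Y)-\mathrm{mmse}(S|Y)\le2(1+\bar C)^2\sqrt{\frac{2\log(1/\delta)}n}+\frac{4\bar C^2}k+\frac{8\bar C}{\sqrt k}.$$

An auditor who knows only $r$ and $W$ must use $\mathsf C(W)$ in place of $C_\eta$. The correction is then small only if $k\gg(r\mathsf C(W))^2$ and $n\gg(r\mathsf C(W))^4$.

### C. Admissible Noise

Write $\langle z\rangle=\max\{1,|z|\}$ and $m=d+1$. Let $Z$ have density $e^{-V}$, where $V(z)=v(|z|)$ is smooth and convex on $\mathbb R^d$, and put $\psi=v'$. We call $Z$ *admissible* if, for some constant $A$,
$$|\partial^\alpha V(z)|\le A\,\frac{\psi(\langle z\rangle)}{\langle z\rangle},\qquad z\in\mathbb R^d,\quad 2\le|\alpha|\le m.\tag{3}$$
Examples are Gaussian noise, logistic noise on the line, and $V(z)=(1+|z|^2)^{p/2}+\text{const}$ for $p\ge1$.

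The function $\psi$ is nondecreasing, with $\psi(0)=0$. By (3), $\psi'(a)\le A\psi(a)/a$ for $a\ge1$, so
$$\psi(ca)\le c^A\psi(a),\qquad a,c\ge1.\tag{4}$$
In particular $\psi(1)>0$, since otherwise $V$ would be constant. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $d$ and, where noise is involved, on $V$.

### D. Two Results on Signs

**Proposition 2** (Lovett and Meka [7]). *Let $u_1,\dots,u_M\in\mathbb R^N$ and $\theta_1,\dots,\theta_M\ge0$ satisfy $\sum_je^{-\theta_j^2/16}\le N/16$. Then there is $x\in[-1,1]^N$ with $|x\cdot u_j|\le\theta_j|u_j|$ for all $j$, and with $|x_i|\ge1/2$ for at least $N/2$ indices $i$.*

**Proposition 3** (Rudin and Shapiro [8]). *If $n$ is a power of two, there are signs $\varepsilon_0,\dots,\varepsilon_{n-1}$ with $|\sum_l\varepsilon_le^{\mathrm il\theta}|\le\sqrt{2n}$ for all real $\theta$.*

## III. A Lower Bound for Every Mechanism

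A mechanism with small distortion cannot erase a pattern of labels at a scale slightly larger than $\sigma$. We choose the pattern so that it correlates poorly with every frequency.

**Theorem 1.** *For each $d\ge1$ there are $c_d,\rho_d>0$ such that, if $r\ge\rho_d\sigma$, every mechanism $W$ with distortion at most $\sigma$ satisfies*
$$\mathsf C(W)\ge c_d\,r^{d/2}\sigma^{-1-d/2}.$$

*Proof.* By scaling, let $r=1$, and put $\beta=100\sigma$. For small $\sigma$, choose $N\asymp\beta^{-d}$ disjoint pairs $(t_i^+,t_i^-)$ of adjacent points of $2\beta\mathbb Z^d\cap B_{1/2}$. The open balls $U_i^\pm$ of radius $\beta$ about these points are disjoint and lie in $B_1$. Markov's inequality gives $W(U_i^\pm|t_i^\pm)\ge0.99$. Let $\nu_i^\pm$ be $W(\cdot|t_i^\pm)$ conditioned on $U_i^\pm$, and let $\phi_i=\nu_i^+-\nu_i^-$. Then
$$|\tilde\phi_i(\omega)|\le\min\{2,4\beta|\omega|\}.$$

We apply Proposition 2 to the real and imaginary parts of the vectors $(\tilde\phi_i(k))_{i\le N}$, $k\in\mathbb Z^d\setminus\{0\}$. The thresholds are $\theta_k=\tau\max\{1,\beta|k|\}$, with $\tau\ge1$. Only finitely many constraints matter, because those with $\theta_k\ge\sqrt N$ hold for every $x\in[-1,1]^N$. Moreover,
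$$2\sum_ke^{-\theta_k^2/16}\le2e^{-\tau^2/32}\sum_ke^{-\beta^2|k|^2/32}\lesssim e^{-\tau^2/32}\beta^{-d}.$$
The left side is therefore at most $N/16$ for a suitable $\tau=\tau(d)$. With the resulting $x$, the measure $\Phi=\sum_ix_i\phi_i$ has total mass zero and satisfies
$$|\tilde\Phi(k)|\le8\tau\sqrt N\,\beta|k|,\qquad k\in\mathbb Z^d.\tag{5}$$

We now extend (5) to all frequencies. Take a smooth $\chi$ that equals $1$ on $B_1$ and has compact support in $(-\pi,\pi)^d$. Let $g(\xi)=(2\pi)^{-d}\int\chi(y)e^{-\mathrm i\xi\cdot y}\mathrm dy$. On $B_1$,
$$e^{\mathrm i\omega\cdot y}-1=\sum_{k\in\mathbb Z^d}\big(g(k-\omega)-g(k)\big)e^{\mathrm ik\cdot y}.$$
Since $g$ is a Schwartz function, $\sum_k|k||g(k-\omega)-g(k)|\lesssim|\omega|$. This follows from the mean value theorem if $|\omega|\le1$, and from $|k|\le|k-\omega|+|\omega|$ otherwise. Integrating the expansion against $\Phi$ gives
$$|\tilde\Phi(\omega)|\lesssim\sqrt N\,\sigma|\omega|,\qquad\omega\in\mathbb R^d.\tag{6}$$

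Let $T$ be uniform on the $2N$ points, and let $s(t_i^\pm)=\pm x_i$. Then $\mathbb E[s(T)^2]\ge1/8$ and $\eta(Y)=\mathbb E[s(T)|Y]$. The estimator equal to $\pm x_i$ on $U_i^\pm$ and to zero elsewhere has mean-square error at most $0.04$ for $s(T)$. Hence
$$\mathbb E[s(T)\eta(Y)]=\mathbb E[s(T)^2]-\mathbb E[(s(T)-\eta(Y))^2]\ge\tfrac18-0.04 .$$
Replacing $W(\cdot|t_i^\pm)$ by $\nu_i^\pm$ changes the mean of $\eta$ by at most $0.02$. Therefore
$$\frac1{2N}\int\eta\,\mathrm d\Phi\ge\tfrac18-0.06>\tfrac1{16}.$$
The measure $\Phi$ is supported in $B_1$ and is absolutely continuous with respect to $P_Y$. So the same inequality holds for every $f$ in the definition of $C_\eta$. By (2) and (6), $C_\eta\gtrsim\sqrt N/\sigma\asymp\sigma^{-1-d/2}$. □

## IV. Barron Constant under Additive Log-Concave Post-Processing

Let $W_\sigma$ be the mechanism $Y=T+\sigma Z$, with $Z$ independent of $(S,T)$. Its distortion is $\sigma\mathbb E|Z|\asymp\sigma$.

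**Theorem 2.** *Let $Z$ be admissible. There is $\rho_0=\rho_0(d,V)$ such that, whenever $\rho=r/\sigma\ge\rho_0$,*
$$\mathsf C(W_\sigma)\asymp\frac1\sigma\sqrt{\rho^d\,I(\rho)},\qquad I(\rho):=\int_1^\rho\frac{\psi(a)^{d+1}}{a^2}\,\mathrm da .$$

Comparing with Theorem 1, and using $\psi(a)\asymp a^{p-1}$ for the power family, we obtain the following.

**Corollary 1.** *For fixed $d$ and large $r/\sigma$, the infimum of $\mathsf C(W)$ over mechanisms with distortion at most $\sigma$ is of order $r^{d/2}\sigma^{-1-d/2}$. An admissible noise attains this order if and only if $I(\infty)<\infty$. For $V(z)=(1+|z|^2)^{p/2}+\mathrm{const}$ and $p^*=(d+2)/(d+1)$,*
$$r\,\mathsf C(W_\sigma)\asymp\begin{cases}\rho^{(d+2)/2},&1\le p<p^*,\\ \rho^{(d+2)/2}\sqrt{\log\rho},&p=p^*,\\ \rho^{p(d+1)/2},&p>p^*.\end{cases}$$

Thus Gaussian noise ($p=2$) loses a factor of order $\rho^{d/2}$. The choice $p=1$ is order optimal in every dimension, and so is logistic noise on the line.

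Some smoothness of $V$ is necessary. For Laplace noise on the line, $S$ uniform and $T=rS$, we have $\eta(y)=\tanh((|y+r|-|y-r|)/2\sigma)$. This function has corners at $\pm r$, so $C_\eta=\infty$.

In the rest of this section we scale so that $\sigma=1$ and $r=\rho$. We put
$$\psi_j=\psi(2^j),\qquad b_j=\psi_j^{d+1}2^{-j},\qquad j\ge0.$$
By (4), consecutive $b_j$ are comparable. Hence, for fixed integers $j_0\ge0$ and $j_1$, and for large $\rho$,
$$\sum_{j_0\le j\le\log_2\rho-j_1}b_j\asymp I(\rho).\tag{7}$$

### A. A Worst-Case Distribution

Place a labeled atom on an uninformative background. If its weight is chosen suitably, it dominates the posterior in a ball of radius $2^j$, and $\eta$ drops to zero across a shell of width about $1/\psi_j$. We use many such balls at many scales.

*Proof of the lower bound in Theorem 2.* We choose constants in the following order: a small $\epsilon$ and a large integer $j_1$, both depending only on $d$; a large $\tau$; a large integer $j_0$; and finally $\rho_0$.

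*Step 1: scales.* Let $J=\lfloor\log_2\rho\rfloor-j_1$. Group the indices $j_0\le j\le J$ by the value of $\lfloor\log_2\psi_j\rfloor$, and let $\mathcal J$ consist of the smallest index of each group. If $j'$ is in the group of $j\in\mathcal J$, then $b_{j'}\le2^{d+1}2^{j-j'}b_j$. Each dyadic interval contains at most one $\psi_j$ with $j\in\mathcal J$. Thus, by (7),
$$b:=\sum_{j\in\mathcal J}b_j\asymp I(\rho),\qquad\sup_{x>0}\sum_{j\in\mathcal J}\min\Big\{\frac x{\psi_j},\frac{\psi_j}x\Big\}\lesssim1.\tag{8}$$

*Step 2: cells.* For $j\in\mathcal J$, let $n_j\ge1$ be the smallest power of two such that
$$(n_j2^j)^d\ge\epsilon\rho^db_j/b.\tag{9}$$
Then $\sum_j(n_j2^j)^d\le2\cdot2^{Jd}+2^d\epsilon\rho^d$.

Cubes whose sides are powers of two can be packed, largest first, into any such cube whose volume is at least their total volume. So for small $\epsilon$ and large $j_1$, we can place in $B_{\rho/2}$ one cube of side $8n_j2^j$ for each $j\in\mathcal J$, with disjoint interiors.

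Divide the $j$th cube into $n_j^d$ cubical cells of side $8\cdot2^j$, and let $\mathcal C_j$ be the grid of their centers. Taking products of the signs of Proposition 3 over the coordinates gives signs $\xi_c$ with
$$\Big|\sum_{c\in\mathcal C_j}\xi_ce^{\mathrm i\omega\cdot c}\Big|\le(2n_j)^{d/2},\qquad\omega\in\mathbb R^d.\tag{10}$$

*Step 3: the distribution.* Let $P_T$ be proportional to the sum of Lebesgue measure on $B_\rho$ and an atom of mass $e^{v(2^j)}$ at each $c\in\mathcal C_j$, $j\in\mathcal J$. Let $s(c)=\xi_c$ at the atoms and $s=0$ elsewhere. Then
$$\eta=\frac{\sum_c\xi_cu_c}{g+\sum_cu_c},\qquad u_c(y)=e^{v(2^j)-v(|y-c|)}\quad(c\in\mathcal C_j),$$
where $g(y)=\int_{B_\rho}e^{-V(y-t)}\mathrm dt$. For large $\rho$, we have $1/2\le g\le1$ on $B_{\rho/2}$.

Let $y$ lie in the cell of $c$, and let $c'\in\mathcal C_{j'}$ be another center. Then $|y-c'|\ge4\cdot2^{j'}\ge2^{j_0}$, so convexity gives $u_{c'}(y)\le e^{-\psi(1)|y-c'|/2}$. The centers are $1$-separated. Hence $\sum_{c'\ne c}u_{c'}(y)$ tends to zero as $j_0\to\infty$, uniformly in $y$, $c$ and $\rho$.

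Put $w_j=\tau/\psi_j$ and $a_{j,k}=2^j+(k-\frac12)w_j$ for $0\le k\le m$. For large $j_0$ we have $mw_j\le2^{j-1}$, so these radii lie in $[2^{j-1},2^{j+1}]$. For $c\in\mathcal C_j$, convexity and (4) give
$$u_c(y)\ge\exp(2^{-A-1}\tau)\ \text{ if }|y-c|=a_{j,0},\qquad u_c(y)\le e^{-\tau/2}\ \text{ if }|y-c|=a_{j,k},\ k\ge1.$$
Taking $\tau$ and then $j_0$ large, we obtain
$$|\eta-\xi_c|\le2^{-m-1}\ \text{ on the first sphere},\qquad|\eta|\le2^{-m-1}\ \text{ on the other }m\text{ spheres}.\tag{11}$$

*Step 4: a test measure.* Let $\varsigma_a$ be the uniform probability measure on the sphere of radius $a$ about the origin, and let
$$\phi_j=\sum_{k=0}^m(-1)^k\binom mk\varsigma_{a_{j,k}}.$$
By (11), $\xi_c\int\eta(c+y)\phi_j(\mathrm dy)\ge1/2$ for every $c\in\mathcal C_j$.

We have $\tilde\varsigma_a(\omega)=\Omega(a|\omega|)$, where $|\Omega(x)|+|\Omega^{(m)}(x)|\lesssim x^{-(d-1)/2}$ for $x>0$. This is the standard decay of the Fourier transform of a smooth density on the sphere [11, Ch. VIII]; for $d=1$, $\Omega=\cos$. Up to sign, $\tilde\phi_j(\omega)$ is an $m$th difference of $\Omega$ with step $w_j|\omega|$. Therefore
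$$|\tilde\phi_j(\omega)|\lesssim\min\{1,|\omega|/\psi_j\}^{d+1}(2^j|\omega|)^{-(d-1)/2}=\frac{|\omega|}{\gamma_j}\min\Big\{\frac{|\omega|}{\psi_j},\frac{\psi_j}{|\omega|}\Big\}^{(d+1)/2},$$
where $\gamma_j=\psi_j^{(d+1)/2}2^{j(d-1)/2}=(2^{jd}b_j)^{1/2}$. Define
$$\Phi=\sum_{j\in\mathcal J}\gamma_jn_j^{-d/2}\sum_{c\in\mathcal C_j}\xi_c\,\phi_j(\cdot-c).$$
This measure is supported in $B_{\rho/2}$. By (8) and (10), $|\tilde\Phi(\omega)|\lesssim|\omega|$. By (9),
$$\int\eta\,\mathrm d\Phi\ge\frac12\sum_{j\in\mathcal J}\big((n_j2^j)^db_j\big)^{1/2}\ge\frac12\sqrt{\epsilon\rho^db}.$$
Now (2) and (8) give $C_\eta\gtrsim\sqrt{\rho^dI(\rho)}$. □

### B. The Matching Upper Bound

Fix any $P_{S,T}$ with $T\in B_\rho$. Let $\pi_y(\mathrm dt)\propto e^{-V(y-t)}P_T(\mathrm dt)$ be the posterior, so that $\eta(y)=\int s\,\mathrm d\pi_y$. We write $\mathbb E_y$ for expectation over independent draws $t,t'$ from $\pi_y$, and we set
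$$z=y-t,\qquad X=\nabla V(z),\qquad\lambda=\psi(\langle z\rangle).$$
Primed quantities are defined from $t'$. Note that $\lambda\ge\psi(1)$ and $|X|\le\lambda$, with $|X|=\lambda$ whenever $\lambda>\psi(1)$.

Let $\partial$ denote the derivative along a coordinate vector $e$. For bounded $g$, differentiation under the integral gives
$$\partial\,\mathbb E_y[g(t)]=-\tfrac12\mathbb E_y\big[(g(t)-g(t'))\,(X-X')\cdot e\big].\tag{12}$$

The first lemma supplies a single budget that all scales must share. Its second part rests on a version of the covariance identity of Hatsell and Nolte [10].

**Lemma 1.** *Let $D=(z-z')\cdot(X-X')$ and $a=\langle z\rangle\vee\langle z'\rangle$. Then*
$$|X-X'|^2\lesssim\frac{\psi(a)}a\,D,\qquad\int_{B_R}\mathbb E_y[D]\,\mathrm dy\lesssim\rho R^{d-1}\quad(R>0).$$

*Proof.* Assume that $\alpha=|z|\ge\beta=|z'|$, and let $\theta$ be the angle between $z$ and $z'$. Then
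$$\begin{aligned}|X-X'|^2&=(\psi(\alpha)-\psi(\beta))^2+2\psi(\alpha)\psi(\beta)(1-\cos\theta),\\ D&=(\alpha-\beta)(\psi(\alpha)-\psi(\beta))+(\alpha\psi(\beta)+\beta\psi(\alpha))(1-\cos\theta).\end{aligned}$$
We claim that $\psi(\alpha)-\psi(\beta)\lesssim(\alpha-\beta)\psi(a)/a$. If $\alpha\le2$ or $\beta\ge\alpha/2$, this follows from the bound on $\psi'$ in (3). Otherwise it follows from $\alpha-\beta\ge a/2$. The claim compares the first terms of the two expressions, and its case $\beta=0$ compares the second terms.

Next, $z-z'=t'-t$, so (12) gives $\operatorname{div}_y\mathbb E_y[t]=\frac12\mathbb E_y[D]$. Since $|\mathbb E_y[t]|\le\rho$, the divergence theorem proves the second bound. □

**Lemma 2.** *For $1\le n\le m$,*
$$|\partial^n\eta(y)|^2\lesssim\mathbb E_y\big[(\lambda\vee\lambda')^{2n-2}|X-X'|^2\big]+\mathbb E_y\big[\lambda^{2n-2}\langle z\rangle^{-2}\big].$$

*Proof.* Let $H_k=e^V\partial^ke^{-V}$. Apart from $(-\partial V)^k$, each monomial of $H_k$ is a product of at most $k-1$ derivatives of $V$, one of which has order at least two. By (3),
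$$|H_k(z)-(-X\cdot e)^k|\lesssim\lambda^{k-1}\langle z\rangle^{-1},\qquad|H_k(z)|\lesssim\lambda^k.$$
With $L_u=e^{V(z)-V(z+ue)}$, we have
$$\eta(y+ue)-\eta(y)=\frac{\mathbb E_y[(s(t)-\eta(y))L_u]}{\mathbb E_y[L_u]}.$$
Differentiating at $u=0$ shows that $\partial^n\eta(y)$ is a fixed linear combination of products
$$\mathbb E_y\big[(s(t)-s(t'))(H_k(z)-H_k(z'))\big]\prod_i\mathbb E_y[H_{k_i}(z)],\qquad k,k_i\ge1,\quad k+\sum_ik_i=n.$$
Take independent draws $t_0,\dots,t_n$ from $\pi_y$, with associated $z_l,X_l,\lambda_l$. Let $\Lambda=\max_l\lambda_l=\lambda_{l^*}$. The preceding estimates give
$$|\partial^n\eta(y)|\lesssim\mathbb E_y\Big[\Lambda^{n-1}\Big(\max_l|X_{l^*}-X_l|+\max_l\langle z_l\rangle^{-1}\Big)\Big].$$
If $\lambda_l\ge\Lambda/2$, then $\Lambda^{n-1}\langle z_l\rangle^{-1}\lesssim\lambda_l^{n-1}\langle z_l\rangle^{-1}$. If $\lambda_l<\Lambda/2$, then $|X_{l^*}|=\Lambda$, so $|X_{l^*}-X_l|\ge\Lambda/2\gtrsim\langle z_l\rangle^{-1}$. The integrand is thus at most a constant times
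$$\sum_{l\ne l'}(\lambda_l\vee\lambda_{l'})^{n-1}|X_l-X_{l'}|+\sum_l\lambda_l^{n-1}\langle z_l\rangle^{-1}.$$
The Cauchy–Schwarz inequality finishes the proof. □

To separate the scales we use finite differences. Let $\Delta g(y)=g(y+he)-g(y)$, where $0<h\le1$, and define
$$G_{n,h}(y)=\mathbb E_y\big[\min\{1,h(\lambda\vee\lambda')\}^{2n-2}|X-X'|^2\big]+\mathbb E_y\big[\min\{1,h\lambda\}^{2n-2}\langle z\rangle^{-2}\big].$$

**Lemma 3.** *For $1\le n\le m$ and $0<h\le1$,*
$$|\Delta^n\eta(y)|^2\lesssim h^2\int_0^nG_{n,h}(y+uhe)\,\mathrm du.$$

*Proof.* Fix $y$, and let $\mathcal N=\{t:h\psi(\langle y-t\rangle)\le1\}$. This set stays fixed below. All functions are evaluated on the segment $y+uhe$, $0\le u\le n$, all integrals are over $u\in[0,n]$, and $G=G_{n,h}$. By (4), along this segment $h\lambda\lesssim1$ for $t\in\mathcal N$, and $h\lambda\gtrsim1$ for $t\notin\mathcal N$.

Let $q$ be the posterior probability of $\mathcal N$. Let $\eta_{\mathcal N}$ be the posterior mean of $s$ when $P_T$ is conditioned on $\mathcal N$, with $\eta_{\mathcal N}=0$ if $P_T(\mathcal N)=0$. In (12), separate the event that both $t$ and $t'$ lie in $\mathcal N$. Outside this event, $\min\{1,h(\lambda\vee\lambda')\}\gtrsim1$. Taking $g=s$ and then $g=\mathbb 1_{\mathcal N}$ gives
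$$|\partial\eta-q^2\partial\eta_{\mathcal N}|\lesssim\sqrt G,\qquad|\partial q|\lesssim\sqrt G.\tag{13}$$
Lemma 2, applied to the conditioned distribution, gives
$$|\partial^k\eta_{\mathcal N}|\lesssim h^{-k}\quad(1\le k\le n),\qquad qh^{n-1}|\partial^n\eta_{\mathcal N}|\lesssim\sqrt G.\tag{14}$$
For the last bound, note that $q^2$ times a conditioned expectation is at most the original expectation restricted to draws in $\mathcal N$. On those draws, $h\lambda\lesssim\min\{1,h\lambda\}$.

Put $q_0=q(y)$ and $K=h\int\sqrt G$. By (13), $|q-q_0|\lesssim K$ along the segment. Hence (13) and (14) give
$$q_0^2|\Delta^n\eta_{\mathcal N}(y)|\lesssim h^n\int(q+|q-q_0|)\,|\partial^n\eta_{\mathcal N}|\lesssim K$$
and
$$|\Delta^n(\eta-q_0^2\eta_{\mathcal N})(y)|\lesssim h\int\Big(|\partial\eta-q^2\partial\eta_{\mathcal N}|+|q^2-q_0^2||\partial\eta_{\mathcal N}|\Big)\lesssim K.$$
Add these bounds and apply the Cauchy–Schwarz inequality to $K$. □

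*Proof of the upper bound in Theorem 2.* Let $\chi(y)=\chi_0(y/\rho)$, where $\chi_0$ is smooth, equals $1$ on $B_2$, and is supported in $B_3$. Then $f=\chi\eta$ extends $\eta$ from $B_{2\rho}$, and
$$\Delta^mf(y)=\sum_{n=0}^m\binom mn\Delta^n\eta(y)\,\Delta^{m-n}\chi(y+nhe).$$
The differences of $\chi$ are $O((h/\rho)^{m-n})$ and vanish unless $|y|\le3\rho+m$.

Since $h/\rho\lesssim\min\{1,h\lambda\}$, we have $(h/\rho)^{2(m-n)}G_{n,h}\lesssim G_{m,h}$ for $n\ge1$. For the term $n=0$, we use $\langle z\rangle\lesssim\rho$ to get $(h/\rho)^{2m}\lesssim h^2G_{m,h}(y)$ when $|y|\le3\rho+m$. With $R=3\rho+2m$, Lemma 3 therefore gives
$$\|\Delta^mf\|_2^2\lesssim h^2\int_{B_R}G_{m,h}(y)\,\mathrm dy.\tag{15}$$

With $D$ and $a$ as in Lemma 1, define
$$M_j=\int_{B_R}\mathbb E_y\Big[D\,\mathbb 1_{2^j\le a<2^{j+1}}+\mathbb 1_{2^j\le\langle z\rangle<2^{j+1}}\Big]\mathrm dy\ \ge0.$$
These numbers vanish when $2^j>R+\rho$, and Lemma 1 gives $\sum_jM_j\lesssim\rho^d$. Using (15), the first bound of Lemma 1, (4), and $2^{-2j}\lesssim\psi_j2^{-j}$, we get
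$$\|\Delta^mf\|_2\lesssim h\sum_j\min\{1,h\psi_j\}^d\big(\psi_j2^{-j}M_j\big)^{1/2}.\tag{16}$$

Consider the shell $2^k\le|\omega|_\infty<2^{k+1}$, $k\ge0$, and take $h=2^{-k}$. At each point of the shell, some coordinate satisfies $|e^{\mathrm ih\omega_i}-1|\ge2\sin(1/2)$. Apply the Cauchy–Schwarz inequality, Plancherel's theorem, and (16) in each coordinate direction. The integral of $|\omega||\hat f|$ over the shell is then at most a constant times
$$2^{kd/2}\sum_j\min\{1,2^{-k}\psi_j\}^d\big(\psi_j2^{-j}M_j\big)^{1/2}.$$
We have $\sum_k2^{kd/2}\min\{1,2^{-k}\psi_j\}^d\lesssim\psi_j^{d/2}$. The region $|\omega|_\infty<1$ contributes $O(\|f\|_2)=O(\rho^{d/2})$. Thus, by the Cauchy–Schwarz inequality and (7),
$$C_\eta\le\|f\|_\Gamma\lesssim\rho^{d/2}+\sum_j(b_jM_j)^{1/2}\lesssim\rho^{d/2}\Big(\sum_{2^j\le R+\rho}b_j\Big)^{1/2}\lesssim\sqrt{\rho^dI(\rho)}.\qquad\square$$

## V. The Exact Constant under Scalar Gaussian Post-Processing

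Proposition 2 of [1] computes the Barron constant $r/\sigma^2$ for the example $T=rS$ with $S$ uniform. We show that no distribution exceeds this value.

**Theorem 3.** *Let $d=1$, let $Z$ be standard Gaussian, and let $r,\sigma>0$. For every $P_{S,T}$ with $|T|\le r$,*
$$C_\eta\le\|\eta\|_\Gamma\le r/\sigma^2.$$
*The equality $C_\eta=r/\sigma^2$ requires $T=rS$ a.s. or $T=-rS$ a.s., and it holds in these cases if $S$ is uniform. In particular, $\mathsf C(W_\sigma)=r/\sigma^2$.*

*Proof.* Let $\mu$ be the image of $e^{-t^2/2\sigma^2}P_T(\mathrm dt)$ under $x=t/r$, and regard $s$ as a function of $x\in[-1,1]$. Then $\eta(y)=f(ry/\sigma^2)$, where
$$f=\frac ND,\qquad N(\zeta)=\int s(x)e^{x\zeta}\mu(\mathrm dx),\qquad D(\zeta)=\int e^{x\zeta}\mu(\mathrm dx).$$
We must show that $\|f\|_\Gamma\le1$. Write $\zeta=u+\mathrm i\theta$. Since $\operatorname{Re}D(\zeta)\ge D(u)\cos\theta$ for $|\theta|<\pi/2$, the function $f$ is holomorphic near the strip $\Sigma=\{|\theta|\le\pi/4\}$. Our main step is the area bound
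$$\iint_\Sigma|f'|^2\,\mathrm du\,\mathrm d\theta\le\pi.\tag{17}$$

Let $P=|D|^2$ and $Q=|N|^2$. Then
$$P\pm Q=\iint(1\pm s(x)s(x'))\,e^{u(x+x')}\cos(\theta(x-x'))\,\mu(\mathrm dx)\mu(\mathrm dx').\tag{18}$$
For $0\le\theta\le\pi/4$, the cosine is nonnegative and nonincreasing in $\theta$. So both $P+Q$ and $P-Q$ are nonnegative and nonincreasing in $\theta$ there. In particular, $P_\theta\le0$ there, and $|f|\le1$ on $\Sigma$.

Consider $U=|f|^2+2\log P$, which is even in $\theta$. Since $\log P$ is harmonic, the Laplacian of $U$ is $4|f'|^2$. On the line $\theta=\pi/4$,
$$U_\theta=\frac{(P+Q)_\theta+(1-|f|^2)P_\theta}{P}\le0.\tag{19}$$

Let $x_-$ and $x_+$ be the extreme points of the support of $\mu$. As $u\to\pm\infty$, the probability measure $e^{ux}\mu(\mathrm dx)/D(u)$ concentrates at $x_\pm$. On $\Sigma$ we have $|D(\zeta)|\ge D(u)/\sqrt2$, and
$$\frac{D'}D-x_\pm=\frac1D\int(x-x_\pm)e^{x\zeta}\mathrm d\mu,\qquad f'=\frac1D\int(x-x_\pm)(s-f)e^{x\zeta}\mathrm d\mu.$$
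Both expressions therefore tend to zero uniformly in $\theta$. It follows that $U_u=2\operatorname{Re}(\bar ff')+4\operatorname{Re}(D'/D)\to4x_\pm$. Green's theorem on long rectangles gives
$$\iint_\Sigma|f'|^2=\frac\pi2(x_+-x_-)+\frac12\int_{\mathbb R}U_\theta(u+\mathrm i\pi/4)\,\mathrm du.\tag{20}$$
Together with (19), this proves (17).

Let $\kappa=f'$. By (17) and the mean value property, $\kappa$ has bounded $L^2$ norms on the horizontal lines of any narrower strip. By the Paley–Wiener theorem [12], the Fourier transform of $\kappa(\cdot+\mathrm i\theta)$ is $e^{-\omega\theta}\hat\kappa(\omega)$. Plancherel's theorem turns (17) into
$$\int|\hat\kappa(\omega)|^2\,\frac{\sinh(\pi\omega/2)}\omega\,\mathrm d\omega\le\pi.$$
Since $\int_{\mathbb R}\omega/\sinh(\pi\omega/2)\,\mathrm d\omega=2$, the Cauchy–Schwarz inequality yields $\int|\hat\kappa|\le\sqrt{2\pi}$. Fourier inversion for $\kappa$, followed by integration, gives (1) with $\|f\|_\Gamma\le(2\pi)^{-1/2}\int|\hat\kappa|\le1$.

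If $C_\eta=r/\sigma^2$, then (17) is an equality. By (20), $x_\pm=\pm1$ and (19) vanishes identically. As $\mu$ is not a point mass, $P_\theta<0$ on $\theta=\pi/4$. So on that line $P=Q$ and $(P+Q)_\theta=0$.

By (18), the first identity forces $s(x)s(x')=1$ for almost every pair with $|x-x'|<2$. The second forces $s(x)s(x')=-1$ for almost every pair with $x\ne x'$. Hence $\mu$ is supported on $\{\pm1\}$ and $s(1)s(-1)=-1$, that is, $T=\pm rS$.

Finally, if $T=\pm rS$ and $S$ is uniform, then $\eta(y)=\pm\tanh(ry/\sigma^2)$. Every extension has derivative $\pm r/\sigma^2$ at the origin, so $C_\eta\ge r/\sigma^2$. □

## VI. Conclusion

We determined the least order of the worst-case Barron constant that a mechanism with small distortion can achieve, and we characterized the admissible noises that achieve it. For scalar data and fixed $r$, the estimate in [1] calls for a width of order $\sigma^{-8}\log^2(1/\sigma)$ in Proposition 1. The exact Gaussian constant lowers this to $\sigma^{-4}$, and logistic noise lowers it to $\sigma^{-3}$. No mechanism with distortion $O(\sigma)$ lowers it further.

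These limits concern bounds that pass through the worst-case Barron constant, and they do not rule out other ways of certifying the MMSE. They compare mechanisms at equal distortion, which need not mean equal privacy. The constants in Theorems 1 and 2 depend on $d$, and their behavior when $d$ grows with $r/\sigma$ remains open.

## References

[1] M. Diaz, P. Kairouz, J. Liao, and L. Sankar, "Neural network-based estimation of the MMSE," in *Proc. IEEE International Symposium on Information Theory (ISIT)*, 2021.

[2] M. Diaz, P. Kairouz, and L. Sankar, "Lower bounds for the MMSE via neural network estimation and their applications to privacy," arXiv:2108.12851.

[3] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, no. 3, pp. 930–945, 1993.

[4] M. Welfert, N. Stromberg, M. Diaz, and L. Sankar, "Lower bounds on the MMSE of adversarially inferring sensitive features," arXiv:2505.09004.

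[5] F. Liu, Y. Yang, and W. Zhu, "Diffusion score estimation with shallow neural networks: Regularity, approximation, and finite-sample rates," arXiv:2610.27206.

[6] J. Spencer, "Six standard deviations suffice," *Transactions of the American Mathematical Society*, vol. 289, no. 2, pp. 679–706, 1985.

[7] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM Journal on Computing*, vol. 44, no. 5, pp. 1573–1582, 2015.

[8] W. Rudin, "Some theorems on Fourier coefficients," *Proceedings of the American Mathematical Society*, vol. 10, pp. 855–859, 1959.

[9] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," in *Proc. Conference on Learning Theory (COLT)*, 2016.

[10] C. Hatsell and L. Nolte, "Some geometric properties of the likelihood ratio," *IEEE Transactions on Information Theory*, vol. 17, no. 5, pp. 616–618, 1971.

[11] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

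[12] R. E. A. C. Paley and N. Wiener, *Fourier Transforms in the Complex Domain*. American Mathematical Society, 1934.
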